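\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.4in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ort}{\mathrm{ort}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Opacity with Few Pay Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm can lower its wage bill by telling groups of workers only the distribution of their pay. \citet{HH} show that this gain disappears as constant absolute risk aversion grows. We ask how large the gain can be, and how much is lost when each announced distribution may contain at most $m$ pay levels. We assume that payments are unrestricted, that absolute risk aversion is at least $\rho$, and that the firm's cost of pay is linear, with a worker-specific slope whose mean is $\bar\tau$ and whose logarithm has range at most $L$. The largest possible gain is exactly the entropy of the slopes divided by $\rho$. For every $m\ge2$, the worst-case loss from the cap is, up to universal constants,
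\[
\frac{\bar\tau}{\rho\sqrt m}\,\min\Big\{1,\frac{L^2}{m^2}\Big\}.
\]
The lower bound holds however the firm regroups its workers. We also find the tight order when risk aversion is bounded above by $R\rho$, for each $R\ge2$. If identical workers must receive identical announcements, the worst-case loss has the larger order $(\bar\tau/\rho)\min\{L/m,L^2/m^2\}$.
\end{abstract}

\section{Introduction}

A pay announcement can be accurate and still leave a worker unsure of what she will earn. In the \emph{described contracts} of \citet{HH}, a firm divides its workers into groups and tells each group the distribution of pay that follows each output. It then gives the high payments to the workers who are cheapest to pay. Workers dislike the resulting uncertainty, and Haupt and Hitzig's Proposition~3 states that the firm's gain over full transparency tends to zero as constant absolute risk aversion tends to infinity.

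That limit comes without a rate. It also compares two extremes: a worker either knows her pay, or faces a lottery with as many prizes as the firm has kinds of workers. Between them lie announcements that list a few possible amounts, such as the rungs of a bonus scale.

How much can opacity be worth, and how much of that value requires long lists of possible payments? We answer the first question exactly and the second up to universal constants. The main construction is a moral hazard problem in which every way of shortening the lists is costly. We then show that no problem is worse by more than a constant factor.

The answer differs from the one suggested by nonlinear pricing, where a menu of $m$ items loses an amount of order $1/m^2$. That rate comes from rounding. A firm that chooses its own groups has a better instrument, as the following example shows.

\subsection{Introductory Example}\label{sec:example}

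A firm has three divisions, with 600, 200 and 200 employees. A dollar of bonus costs the firm $\tau=1$, $3$ and $4$ in the three divisions, so the average cost is $2$. Employees have utility $1-e^{-x}$ for money. They work hard if the bonus for meeting a target is as attractive as a sure payment of $1$.

Under transparency the firm pays $1$, at an average cost of $2$ per bonus. It does better by paying $1+\log(2/\tau)$, that is, about $1.69$, $0.59$ and $0.31$ in the three divisions, and announcing only the firm-wide distribution. This lottery has certainty equivalent $1$ and costs about $1.618$.

Now suppose an announcement may list only two amounts. The firm could round, by paying about $0.44$ in both expensive divisions. The cost rises to about $1.632$. Alternatively, it could put 200 employees of the cheap division with the second division, put the other 400 with the third, and announce:

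\begin{center}
\fbox{\parbox{3.85in}{\textsc{Group A}\medskip

{\small One in two bonuses is $1.69$. The others are $0.59$.}}}

\vspace{2mm}

\fbox{\parbox{3.85in}{\textsc{Group B}\medskip

{\small Two in three bonuses are $1.69$. The others are $0.31$.}}}
\end{center}

The utility of the payment $1+\log(2/\tau)$ is affine in $\tau$, and both groups have average cost $2$. Both lotteries therefore have certainty equivalent $1$. Nobody's pay has changed, and the cap has cost nothing.

With other preferences, a split that balances the groups at one output can unbalance them at another. The firm must then top up the groups whose lotteries fall short. Our results determine the size of these top-ups in the worst case.

\subsection{Overview}

Section~\ref{sec:model} sets out the model. Absolute risk aversion lies between $\rho$ and $R\rho$, where $R$ may be infinite. The cost of a dollar of pay has mean $\bar\tau$, and its logarithm has range at most $L$.

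Section~\ref{sec:results} contains the main results. Proposition~\ref{prop:entropy} bounds the value of opacity by an entropy divided by $\rho$, with equality for some environment at every distribution of costs. Theorem~\ref{thm:lower} gives the lower bound on the loss from a cap of $m\ge2$ pay levels, and Theorem~\ref{thm:upper} matches it for every $L$ and every $R\ge2$. Section~\ref{sec:application} treats a firm that may not split identical workers across groups. Table~\ref{tab:rates} shows the leading cases.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & $2\le m\le L$ & $m\ge\max\{2,L\}$\\
\hline
Free sorting, $R=\infty$ & $1/\sqrt m$ & $L^2/m^{5/2}$\\
Free sorting, $R=2$ & $1/m$ & $L^2/m^3$\\
Identical workers grouped together & $L/m$ & $L^2/m^2$\\
\hline
\end{tabular}
\caption{Worst-case loss from a cap of $m$ pay levels, in units of $\bar\tau/\rho$ and up to universal constants.}
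\label{tab:rates}
\end{table}

The second pay level plays a special role. In units of $\bar\tau/\rho$, the value of opacity can be arbitrarily large. Yet with free sorting, two levels always capture all but $1/e$ of a unit.

Section~\ref{sec:lit} discusses earlier work and the origins of our techniques, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

We use the model of \citet{HH}, with a principal whose payoff is linear in money. A unit mass of agents is spread over a finite set of states $S$ according to a distribution $f$ with full support. Each agent takes a hidden action $a$ from a finite set $A$. It yields an output $q$ in a finite set $Q$ with probability $\pi(q\mid a)$. If an agent in state $s$ is paid $x\in\R$, her payoff and the principal's are
\[
u(x)-c(a)\qquad\text{and}\qquad b(a,s)-\tau_sx,
\]
where $\tau_s>0$. For $p\in\Delta(S)$ we write $t_p=\sum_sp_s\tau_s$, and we put $\bar\tau=t_f$. Logarithms are natural.

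A \emph{described contract} has finitely many groups $k$. Group $k$ has a mass $\omega_k>0$ and a composition $p^k\in\Delta(S)$, with $\sum_k\omega_kp^k=f$. Its \emph{realized contract} gives a finitely supported payment lottery $g_k(q,s)$ for each output and state. Its members are told the \emph{communicated contract}
\[
\hat g_k(q)=\sum_sp^k_s\,g_k(q,s), \tag{Consistency}
\]
which is a mixture of lotteries, and they take it at face value. Let $w_{kq}$ be the expectation of $u$ under $\hat g_k(q)$. The principal selects for the group an action $a_k$ satisfying
\begin{align*}
a_k&\in\arg\max_a\ \sum_q\pi(q\mid a)w_{kq}-c(a), \tag{IC}\\
0&\le\sum_q\pi(q\mid a_k)w_{kq}-c(a_k). \tag{IR}
\end{align*}
We assume that these constraints can be met. The supremum of the principal's expected payoff is $\overline V$. A contract is \emph{fully coarse} if it has one group, and \emph{transparent} if each state forms its own group. The supremum over transparent contracts is $V^T$, and $\overline V-V^T$ is the \emph{value of opacity}.

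\begin{definition}[Pay levels]
A described contract \emph{has $m$ pay levels} if every communicated lottery $\hat g_k(q)$ has at most $m$ points in its support. The supremum of the principal's payoff over such contracts is $V_m$.
\end{definition}

The levels may differ across groups and outputs. Compliance with the cap can be checked from the announcements alone.

\begin{assumption}[Risk aversion]\label{ass:risk}
The function $u$ is continuously differentiable with $u'>0$. For given $\rho>0$ and $R\in[1,\infty]$,
\[
\rho(y-x)\le\log\frac{u'(x)}{u'(y)}\le R\rho(y-x)\qquad\text{for all }x<y.
\]
\end{assumption}

For smooth $u$ this says $\rho\le-u''/u'\le R\rho$. The case $R=1$ is constant absolute risk aversion (CARA), and $R=\infty$ imposes no upper bound.\footnote{The assumption covers the utility functions in Proposition~3 of \citet{HH}. It excludes the square-root utility of their examples, whose absolute risk aversion tends to zero.}

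\begin{assumption}[Cost dispersion]\label{ass:cost}
For a given $L>0$, $\log(\max_s\tau_s/\min_s\tau_s)\le L$.
\end{assumption}

Note that $V_1=V^T$. In a transparent contract, each lottery can be replaced by its certainty equivalent at no extra cost. Conversely, a contract with one pay level can be split by state, and each state can then be given the most profitable of the schedules it receives.

Measuring money in units of $1/\rho$ multiplies all of the principal's values by $\rho$ and leaves $\tau$, $L$ and $R$ unchanged. \emph{In all lemmas and proofs we therefore take $\rho=1$.}

\section{The Cost of a Cap on Pay Levels}\label{sec:results}

The constraints depend on payments only through the utilities $w_{kq}$. As in \citet{GH}, we can hold these fixed and compare the costs of delivering them. We use the following elementary facts, proved in Appendix~\ref{app:proofs}. Let $\psi(h)=h+e^{-h}-1$.

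\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:risk}, $u'$ is a decreasing bijection from $\R$ to $(0,\infty)$, and the following hold.
\begin{enumerate}
\item[(a)] For $x<y$, $\ (u'(x)-u'(y))/R\le u(y)-u(x)\le u'(x)-u'(y)$.
\item[(b)] The function $D(x)=\sup u-u(x)$ satisfies $0<D\le u'$, and $D(x+h)\le e^{-h}D(x)$ for $h\ge0$.
\item[(c)] The certainty equivalent of a lottery $x$ is at most $-\log\E e^{-x}$.
\item[(d)] For all $x$ and $h$,
\[
h-\frac{u(x+h)-u(x)}{u'(x)}\ \ge\ \psi(h)\ \ge\ \psi(|h|)\ \ge\ \frac{\min\{|h|,h^2\}}{e}.
\]
\end{enumerate}
\end{lemma}

\subsection{The Largest Value of Opacity}

We start with $m=1$. The \emph{entropy of costs} in a population $p$ is
\[
\Ent_p(\tau)=\sum_sp_s\tau_s\log(\tau_s/t_p).
\]
The next lemma is a form of the classical duality between exponential utility and entropy.

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{ass:risk}, suppose a population $p$ receives payments $x$, possibly random and state-dependent, whose overall distribution has certainty equivalent $\bar x$. Paying everyone $\bar x$ raises the cost by at most $\Ent_p(\tau)$. If $\log\tau$ has range at most $\delta$ on the support of $p$, then $\Ent_p(\tau)\le t_p\min\{\delta,\delta^2/8\}$.
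\end{lemma}

\begin{proof}
Jensen's inequality with weights $\tau/t_p$, followed by Lemma~\ref{lem:basic}(c), gives
\[
-\frac{\E[\tau x]+\Ent_p(\tau)}{t_p}
=\E\Big[\frac{\tau}{t_p}\log\frac{t_pe^{-x}}{\tau}\Big]\le\log\E e^{-x}\le-\bar x.
\]
This is the first claim. The bound $t_p\delta$ follows from $\tau\le e^\delta t_p$. Finally, let $\Lambda(v)=\log\E_p\tau^v$. Then $\Ent_p(\tau)/t_p=\Lambda'(1)-\Lambda(1)=\int_0^1v\Lambda''(v)\,dv$. Here $\Lambda''(v)$ is the variance of $\log\tau$ under a reweighting of $p$, so it is at most $\delta^2/4$.
\end{proof}

\begin{proposition}\label{prop:entropy}
Under Assumption~\ref{ass:risk},
\[
\overline V-V^T\le\Ent_f(\tau)/\rho.
\]
Equality holds whenever $u(x)=1-e^{-\rho x}$ and $b(a,s)/\tau_s$ does not depend on $s$.
\end{proposition}

\begin{proof}
Replace each communicated lottery by its certainty equivalent. The new contract has one pay level and implements the same actions. By Lemma~\ref{lem:entropy}, its extra cost is at most $\sum_k\omega_k\Ent_{p^k}(\tau)$. This is at most $\Ent_f(\tau)$ because $t\log t$ is convex.

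Under the stated conditions, the transparent problem in state $s$ is $\tau_s$ times a problem common to all states. So $V^T$ is approached by giving everyone the same schedule $x(q)$. Now pool all agents and pay $x(q)+\log(\bar\tau/\tau_s)$. Expected utility at each output is unchanged, and the cost falls by $\Ent_f(\tau)$.
\end{proof}

Thus, with linear costs of pay, the limit of Haupt and Hitzig holds at rate $1/\rho$, and neither the rate nor the constant can be improved. The constant is not bounded by any multiple of $\bar\tau$. For example, if $\tau=(1,e^L)$ and $f$ is proportional to $(e^L,1)$, then $\Ent_f(\tau)\ge\bar\tau(L/2-\log2)$.

\subsection{How Costly Can a Cap Be?}

For an integer $m\ge2$, $L>0$ and $R\in[2,\infty]$, define
\[
\Phi(m,L,R)=\min\Big\{1,\frac{L^2}{m^2}\Big\}\cdot\min\Big\{\frac1{\sqrt m},\frac Rm\Big\}.
\]
We have not optimized the numerical constants below.

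\begin{theorem}\label{thm:lower}
For every $m\ge2$, $L>0$, $\rho>0$ and $R\in[2,\infty]$, there is an environment with $4m$ states that satisfies Assumptions~\ref{ass:risk} and~\ref{ass:cost} and in which
\[
\overline V-V_m\ \ge\ 2^{-21}\,\Phi(m,L,R)\,\bar\tau/\rho.
\]
\end{theorem}

The environment depends on $m$, as it must, since the cap is harmless when $|S|\le m$. The construction leaves the principal two bad options. A group that resembles the population contains many more than $m$ states, so its payments must be rounded. A group that does not resemble the population is unbalanced. To make every imbalance matter, we let risk tolerance fluctuate in a different pattern over the range of pay used at each output.

\begin{proof}
Put $N=4m$ and $d=\frac14\min\{1,L/m\}$. Replacing $R$ by $\min\{R,\sqrt N\}$ strengthens Assumption~\ref{ass:risk} and does not change $\Phi$, so we assume $2\le R\le\sqrt N$. Let
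\[
\chi=\frac{\bar\tau d^2R}{21600\,N}.
\]
Since $21600\cdot64<2^{21}$, it suffices to build an environment with $\overline V\ge\chi$ and $V_m\le0$.

\medskip\noindent\emph{Step 1: the environment.}
The states are $s=1,\dots,N$, with $\tau_s=e^{sd}$ and $f_s$ proportional to $1/\tau_s$. Then $f_s\tau_s=\bar\tau/N$. Assumption~\ref{ass:cost} holds because $Nd\le L$.

The outputs are $q=1,\dots,\ell$, where $\ell=2^{N-1}$. We write $\avg_q$ for the uniform average over them. Assign to the outputs sign vectors $(\zeta_{q2},\dots,\zeta_{qN})$ so that each element of $\{-1,1\}^{N-1}$ occurs once. Let
\[
\lambda_q=e^{qNd},\qquad\theta_{qs}=\log(\tau_s/\lambda_q)=(s-qN)d.
\]
The $\theta_{qs}$ are distinct multiples of $d$. Define
\[
T(\theta)=\begin{cases}(3+\zeta_{qs})/4&\text{if }\theta_{qs}-\frac{3d}4<\theta<\theta_{qs}-\frac d4\text{ for some $q$ and some }s\ge2,\\[2pt]
1/R&\text{otherwise.}\end{cases}
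\]
The map $\xi(\theta)=-\int_0^\theta T$ is a decreasing bijection of $\R$. Define $u$ by $u(0)=0$ and $u'(\xi(\theta))=e^\theta$. Then $\log u'$ is continuous and piecewise linear with slopes in $\{-1,-2,-R\}$, so Assumption~\ref{ass:risk} holds.

The \emph{benchmark} is the fully coarse contract that pays $x_{qs}=\xi(\theta_{qs})$. It satisfies $\lambda_qu'(x_{qs})=\tau_s$ and delivers the utilities $w_q=\sum_sf_su(x_{qs})$.

There are $\ell$ actions. Action $a_1$ makes all outputs equally likely. For $q\ge2$, action $a_q$ differs from $a_1$ by moving the probability of output $q$ to output $q-1$. Effort costs are $c(a)=\sum_q\pi(q\mid a)w_q$, so the benchmark satisfies (IC) and (IR) with action $a_1$. Define the prices
\[
P_s=\avg_q\big[\tau_sx_{qs}-\lambda_q(u(x_{qs})-w_q)\big].
\]
The benchmark's wage bill is $\sum_sf_sP_s$. We set $b(a_1,s)=P_s+\chi$, which gives $\overline V\ge\chi$.

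By (IR), the wage bill per agent in any group is at least the finite number
\[
\min_s\min_x\big(\tau_sx-u(x)\big)+\min_ac(a).
\]
For $a\ne a_1$, set $b(a,s)$ equal to this number. No group taking such an action is profitable. It remains to show the same for a group that takes $a_1$ and has $m$ pay levels.

\medskip\noindent\emph{Step 2: the wage bill of a group.}
Fix such a group. Let $p$ be its composition and $w_q+y_q$ its expected utility at output $q$. Let $X$ be its wage bill per agent minus $\sum_sp_sP_s$. We must show that $X\ge\chi$.

Constraint (IC) says $y_1\le\dots\le y_\ell$, and (IR) says $\avg_qy_q\ge0$. By Chebyshev's sum inequality,
\begin{equation}\label{eq:cheb}
\avg_q\,\mu_qy_q\ge0\qquad\text{whenever }0<\mu_1\le\dots\le\mu_\ell.
\end{equation}
Define
\[
B_{qs}(x)=\tau_s(x-x_{qs})-\lambda_q\big(u(x)-u(x_{qs})\big).
\]
Lemma~\ref{lem:basic}(d) gives $B_{qs}(x)\ge\tau_s\psi(x-x_{qs})\ge0$. Let $B_q$ be the mean of $B_{qs}(x)$ over the group's states and realized payments at output $q$. Expanding the definitions,
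\begin{equation}\label{eq:excess}
X=\avg_q\,[B_q+\lambda_qy_q].
\end{equation}
We distinguish two cases according to the size of $\Delta=\sum_s\tau_s|p_s-f_s|$.

\medskip\noindent\emph{Step 3: representative groups, $\Delta<\bar\tau/2$.}
Fix $q$. The payments $x_{q1},\dots,x_{qN}$ are at least $d/4$ apart. So each of the group's pay levels is at distance less than $d/8$ from at most one of them. For at least $3m$ states $s$, therefore, every pay level is at distance at least $d/8$ from $x_{qs}$. The sum of $p_s\tau_s$ over these states is at least $\frac34\bar\tau-\Delta>\frac14\bar\tau$. By Lemma~\ref{lem:basic}(d),
\[
B_q\ge\frac{\bar\tau}4\cdot\frac{d^2}{64e}\ge\chi.
\]
Now \eqref{eq:cheb} and \eqref{eq:excess} give $X\ge\chi$.

\medskip\noindent\emph{Step 4: unrepresentative groups, $\Delta\ge\bar\tau/2$.}
Let
\[
\varepsilon_q=\lambda_q\sum_s(f_s-p_s)u(x_{qs}).
\]
This is the group's utility shortfall under the benchmark payments, valued at $\lambda_q$. We first show that $|\varepsilon_q|$ is large on average. For $s\ge2$,
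\[
\lambda_q\big(u(x_{q,s-1})-u(x_{qs})\big)=\tau_s\int_{-d}^0e^vT(\theta_{qs}+v)\,dv=\tau_s(\alpha+\gamma\zeta_{qs}),
\]
where $\alpha$ depends on neither $q$ nor $s$, and $\gamma=\frac14\int_{-3d/4}^{-d/4}e^v\,dv\ge d/10$. Put $G_s=\sum_{j\ge s}(p_j-f_j)$, so that $G_1=G_{N+1}=0$. Summation by parts gives
\[
\varepsilon_q=\alpha\sum_{s=2}^N\tau_sG_s+\gamma\sum_{s=2}^N\zeta_{qs}\tau_sG_s.
\]
The second term is symmetrically distributed over $q$, so deleting the first term cannot increase $\avg_q|\varepsilon_q|$. Khintchine's inequality states that $\E|\sum_s\zeta_sz_s|\ge(\frac12\sum_sz_s^2)^{1/2}$ for independent uniform signs $\zeta_s$ and real numbers $z_s$ \citep{Szarek}. Also, since $p_s-f_s=G_s-G_{s+1}$ and $\tau_s$ is increasing,
\[
\Delta\le2\sum_{s=2}^N\tau_s|G_s|\le2\sqrt N\Big(\sum_{s=2}^N\tau_s^2G_s^2\Big)^{1/2}.
\]
Together these give
\begin{equation}\label{eq:imbalance}
\avg_q|\varepsilon_q|\ge\frac{\gamma\Delta}{2\sqrt{2N}}\ge\frac{d\Delta}{30\sqrt N}.
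\end{equation}

We now convert imbalance into cost. Let $\beta=dR/(180\sqrt N)$, which is at most $d/180$. Choose $\beta_q\in\{-\beta,\beta\}$ with $\beta_q\varepsilon_q=\beta|\varepsilon_q|$, and put $\eta_q=\log(1+\beta_q)$. Then $|\eta_q|\le d/4$, and $T=1/R$ within distance $d/4$ of $\theta_{qs}$. Hence the convex function $x\mapsto\tau_sx-(1+\beta_q)\lambda_qu(x)$ is minimized at
\[
x'=\xi(\theta_{qs}-\eta_q)=x_{qs}+\frac{\eta_q}R,\qquad\text{where}\quad
\lambda_q\big(u(x')-u(x_{qs})\big)=\frac{\tau_s(1-e^{-\eta_q})}R.
\]
Comparing an arbitrary $x$ with $x'$ yields
\[
B_{qs}(x)-\beta_q\lambda_q\big(u(x)-u(x_{qs})\big)\ge\frac{\tau_s(\eta_q-\beta_q)}R\ge-\frac{\tau_s\beta^2}R.
\]
Averaging over the group gives $B_q\ge\beta_q(\lambda_qy_q+\varepsilon_q)-t_p\beta^2/R$. Substitute this in \eqref{eq:excess}. The weights $(1+\beta_q)\lambda_q=e^{qNd+\eta_q}$ increase in $q$, so by \eqref{eq:cheb} the terms in $y_q$ can be dropped. Finally, $t_p\le\bar\tau+\Delta\le3\Delta$. Using \eqref{eq:imbalance},
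\[
X\ge\beta\avg_q|\varepsilon_q|-\frac{t_p\beta^2}R
\ge\beta\Delta\Big(\frac d{30\sqrt N}-\frac{3\beta}R\Big)
=\frac{\Delta d^2R}{10800\,N}\ge\chi.\qedhere
\]
\end{proof}

\begin{remark}
The proof shows that \emph{no} group with $m$ pay levels is profitable. If the principal could also leave agents unhired at payoff zero, then $m$ levels would earn exactly what transparency earns, namely zero, while unrestricted opacity would earn at least $\chi$. This is why we measure losses in money rather than as a fraction of the value of opacity.
\end{remark}

\subsection{Sorting as a Substitute for Pay Levels}

We now show that Theorem~\ref{thm:lower} is tight in all of its parameters.

\begin{theorem}\label{thm:upper}
Let $m\ge2$ and $R\in[2,\infty]$. In every environment satisfying Assumptions~\ref{ass:risk} and~\ref{ass:cost},
\[
\overline V-V_m\le45\,\Phi(m,L,R)\,\bar\tau/\rho.
\]
Moreover, $\overline V-V_2\le\bar\tau/(e\rho)$.
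\end{theorem}

Neither bound depends on the number of states, actions or outputs. The idea is to replace each group by the collection of all samples that a suitable sampling scheme could draw from it. A sample has few states, so it needs few pay levels. It also resembles the group, so its lotteries need only small corrections.

\begin{proof}
Fix a described contract and one of its groups. Let $p$ be the group's composition and $t=t_p$. We will define a random composition $\hat p$ that takes finitely many values, is supported on at most $m$ states, and has $\E\hat p=p$. We split the group into one subgroup for each value of $\hat p$, with mass proportional to its probability.

At each output, each subgroup is given the cheapest payments that deliver the original expected utility. These assign one payment to each state, so the new contract has $m$ pay levels. It implements the same actions. The split will not depend on the output, and the group means $t$ average to $\bar\tau$. It therefore suffices to bound the extra cost at a single output by $45\Phi t$, and also by $t/e$ when $m=2$.

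\medskip\noindent\emph{Step 1: the cost of a correction.}
Fix the output, and let $w$ be the utility to be delivered. For $\lambda>0$, let $x_s(\lambda)$ solve $\lambda u'(x)=\tau_s$, and put
\[
W_p(\lambda)=\sum_sp_su(x_s(\lambda)),\qquad C_p(\lambda)=\sum_sp_s\tau_sx_s(\lambda).
\]
The payment $x_s(\lambda)$ minimizes $\tau_sx-\lambda u(x)$. So for any population $p$, any $\lambda>0$ and any payments $x$,
\begin{equation}\label{eq:lagrange}
\E_p[\tau x]\ge C_p(\lambda)+\lambda\big(\E_pu(x)-W_p(\lambda)\big).
\end{equation}
The function $W_p$ is an increasing bijection onto the range of $u$. Choose $\lambda$ and $\hat\lambda$ with $W_p(\lambda)=W_{\hat p}(\hat\lambda)=w$. Subgroup $\hat p$ is paid $x_s(\hat\lambda)$. Define the random variables
\[
\nu=\hat\lambda/\lambda,\qquad\varepsilon=\lambda\big(w-W_{\hat p}(\lambda)\big),\qquad
\Gamma=C_{\hat p}(\hat\lambda)-C_{\hat p}(\lambda)-\varepsilon.
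\]
By \eqref{eq:lagrange}, the original payments cost at least $C_p(\lambda)=\E C_{\hat p}(\lambda)$. Since $\E\varepsilon=0$, the extra cost is at most $\E\Gamma$. We have
\begin{equation}\label{eq:gamma}
\Gamma\le|\nu-1|\,|\varepsilon|,\qquad\text{and}\qquad|1-1/\nu|\le R|\varepsilon|/t_{\hat p}\quad\text{if }R<\infty.
\end{equation}
The first inequality is \eqref{eq:lagrange} for $\hat p$ and $\hat\lambda$, applied to the payments $x_s(\lambda)$. The second follows by applying Lemma~\ref{lem:basic}(a) to $x_s(\lambda)$ and $x_s(\hat\lambda)$, which are ordered in the same way for all $s$, and averaging under $\hat p$.

\medskip\noindent\emph{Step 2: sampling balanced pairs.}
The extreme points of the polytope $\{p'\in\Delta(S):t_{p'}=t\}$ are supported on at most two states. Call them \emph{pairs}, and write $p$ as a mixture of pairs. Let $r=\lfloor m/2\rfloor\ge m/3$. Draw $r$ pairs independently from this mixture, and let $\hat p$ be their average. Then $t_{\hat p}=t$.

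Let $Y_i$ be the mean of $D(x_s(\lambda))$ in the $i$th pair, divided by its mean under $p$. The $Y_i$ are independent and positive, with mean $1$. Put $M(y)=\frac1r\sum_i\min\{Y_i,y\}$.

We repair the payments $x_s(\lambda)$ as follows. If $\frac1r\sum_iY_i\le1$, they already deliver at least $w$, and we set $Z=0$. Otherwise there is $y_0\ge1$ with $M(y_0)=1$, and we raise every payment in pair $i$ by $\log^+(Y_i/y_0)$. By Lemma~\ref{lem:basic}(b), this reduces $Y_i$ to at most $\min\{Y_i,y_0\}$, so expected utility becomes at least $w$. The raise costs $tZ$, where
\[
Z=\frac1r\sum_i\log^+\frac{Y_i}{y_0}=\int_{y_0}^\infty\frac{M'(y)}y\,dy.
\]
In both cases, \eqref{eq:lagrange} and integration by parts give
\begin{equation}\label{eq:Z}
\Gamma\le tZ-\varepsilon,\qquad Z=\int_1^\infty\frac{(M(y)-1)^+}{y^2}\,dy.
\end{equation}
If $m=2$, then $Z=\log^+Y_1\le Y_1/e$. So $\E\Gamma\le t/e$, which proves the last claim of the theorem.

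For general $m$, we have $\E M(y)\le1$ and $\operatorname{Var}M(y)\le\E[yY_1]/r=y/r$. Hence $\|(M(y)-1)^+\|_2\le\sqrt{y/r}$, and Minkowski's inequality gives $\|Z\|_2\le2/\sqrt r$. In particular,
\[
\E\Gamma\le2t/\sqrt r\le4t/\sqrt m.
\]

Suppose now that $R<\infty$. By Lemma~\ref{lem:basic}(b), the mean of $\lambda D(x_s(\lambda))$ in a pair lies in $[0,t]$. The variable $\varepsilon$ is the centered average of $r$ such means, so $\E\varepsilon^2\le t^2/(4r)$. On the event $R|\varepsilon|\le t/2$, \eqref{eq:gamma} gives $\nu\le2$ and then $\Gamma\le2R\varepsilon^2/t$. The complementary event has probability at most $R^2/r$. On it we use \eqref{eq:Z} and the Cauchy--Schwarz inequality. This gives
\[
\E\Gamma\le\frac{Rt}{2r}+\Big(\frac{2t}{\sqrt r}+\frac t{2\sqrt r}\Big)\frac R{\sqrt r}=\frac{3Rt}r\le\frac{9Rt}m.
\]
If $L/m\ge1/2$, the last two displays imply $\E\Gamma\le36\Phi t$.

\medskip\noindent\emph{Step 3: stratified sampling.}
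It remains to treat $L/m<1/2$, for which we use a different split. Let $r=\lceil m/2\rceil$ and $d=L/r\le2L/m<1$. Line up the agents of the group in order of $\tau$. Make at most $r-1$ cuts so that $\log\tau$ has range at most $d$ in each piece. Make at most $r-1$ further cuts, dividing states if necessary, so that no piece contributes more than $t/r$ to $\sum_sp_s\tau_s$. There are at most $2r-1\le m$ pieces.

Let piece $j$ have mass $\alpha_j$ and lowest cost $\underline\tau_j$. Draw one state $s_j$ independently from each piece, according to the composition of that piece. Form $\hat p$ by placing mass $\alpha_j$ on $s_j$. Then $\E\hat p=p$ and $t_{\hat p}\ge e^{-d}t$.

Every state $s$ in piece $j$ satisfies $x_{s_j}(\lambda e^{-d})\le x_s(\lambda)\le x_{s_j}(\lambda e^d)$. Hence $W_{\hat p}(\lambda e^{-d})\le w\le W_{\hat p}(\lambda e^d)$, and so $e^{-d}\le\nu\le e^d$. By Lemma~\ref{lem:basic}(a), $\lambda u(x_s(\lambda))$ has range at most $(e^d-1)\underline\tau_j$ on piece $j$. Since $\alpha_j\underline\tau_j\le t/r$ and $\sum_j\alpha_j\underline\tau_j\le t$,
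\[
\E\varepsilon^2\le\frac{(e^d-1)^2}4\sum_j(\alpha_j\underline\tau_j)^2\le\frac{(e^d-1)^2t^2}{4r}.
\]
By \eqref{eq:gamma}, $\Gamma\le(e^d-1)|\varepsilon|$, and $\Gamma\le e^{2d}R\varepsilon^2/t$ if $R<\infty$. Using $(e^d-1)^2\le3d^2\le12L^2/m^2$ and $r\ge m/2$, we conclude that
\[
\E\Gamma\le t\,\frac{L^2}{m^2}\min\Big\{\frac{6\sqrt2}{\sqrt m},\ \frac{6e^2R}m\Big\}\le45\Phi t.\qedhere
\]
\end{proof}

The proof explains the exponents. For fixed $L$, a stratified sample misses its target utility by an amount of order $m^{-3/2}$. Surpluses and shortfalls cancel to first order. What remains is the size of the miss times the change in the marginal cost of utility. That change is of order at most $1/m$, which gives $m^{-5/2}$. When $R$ is fixed, the change is at most proportional to the miss, which gives $m^{-3}$.

\begin{remark}[Limited liability]
For $R=\infty$, both theorems remain true when payments must be nonnegative. The benchmark in Theorem~\ref{thm:lower} already has $x_{qs}\ge0$. In Theorem~\ref{thm:upper}, replace $x_s(\lambda)$ by its positive part. Then \eqref{eq:lagrange} holds for nonnegative payments, and $W_p$ is continuous and nondecreasing with range $[u(0),\sup u)$. The repair in Step~2 only raises pay. In Step~3, $\hat\lambda$ can be chosen in $[\lambda e^{-d},\lambda e^d]$, and truncation only reduces the range of utility on each piece.
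\end{remark}

\section{Application: Pay Grades and Equal Treatment}\label{sec:application}

\subsection{Setting}

Consider a regulator who limits each announced pay scale to $m$ grades. In Section~\ref{sec:example}, the firm neutralized such a rule by making different announcements to identical employees. The regulator might prohibit this too.

\citet[Appendix~C]{HH} call this prohibition \emph{no-arbitrary-differential-treatment}: all agents in a state must belong to the same group. Following their notation, let $\overline V^{\ort}$ be the principal's value under it. Let $V_m^{\ort}$ be the value when the cap also applies.

\subsection{Discussion}

Under the prohibition, rounding is optimal in the worst case, up to a constant factor.

\begin{theorem}\label{thm:equal}
Let $m\ge1$, $L>0$, $\rho>0$ and $\delta=L/m$. Under Assumptions~\ref{ass:risk} and~\ref{ass:cost},
\[
\overline V^{\ort}-V_m^{\ort}\le\min\{\delta,\delta^2/8\}\,\bar\tau/\rho.
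\]
Conversely, there is an environment with $u(x)=1-e^{-\rho x}$, satisfying Assumption~\ref{ass:cost}, in which $\overline V^{\ort}=V_2=\overline V$ and
\[
\overline V^{\ort}-V_m^{\ort}\ge2^{-12}\min\{\delta,\delta^2\}\,\bar\tau/\rho.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The example has one cheap state whose agents are needed in every group, and the prohibition confines them to a single group.

For $m\ge2$, each rule alone costs the firm nothing in this example. Together they cost an arbitrarily large multiple of $\bar\tau/\rho$ as $L$ grows. By Theorem~\ref{thm:upper}, such a cap on its own never costs more than $\bar\tau/(e\rho)$. The effect of a limit on pay grades can therefore depend heavily on whether the firm controls who is grouped with whom.

\section{Related Literature}\label{sec:lit}

The closest work is \citet{HH}. The model, the value of opacity and the equal-treatment constraint are theirs. They characterize $\overline V$ as a concave closure and obtain the CARA limit. They give no rate and do not consider caps on pay levels.

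Other papers combine contracts with information about the task. \citet{Jehiel} and \citet{CLZ} give conditions under which full disclosure is suboptimal, and \citet{CC} study computation. The closest quantitative result is that of \citet{DLTW}, who prove that transparency is a tight $4/3$-approximation for teams with submodular production. Their agents are risk neutral and know their contracts, so the uncertainty about pay studied here does not arise.

Losses of order $1/m^2$ from $m$ service classes or menu items are familiar from \citet{Wilson} and \citet{BYZ}. The upper bound in Theorem~\ref{thm:equal} is a quantization argument of that kind. Theorems~\ref{thm:lower} and~\ref{thm:upper} identify what replaces it when groups are chosen freely. In persuasion, \citet{DKQ} and \citet{AT} restrict the number of signals, which corresponds to the number of groups. We restrict what each announcement may contain. \citet{KCW} show that signals pooling at most two states suffice when the receiver's action is determined by one first-order condition. Our decomposition into pairs is the same extreme-point argument. Here, however, one expected utility must be maintained for each output, and our bounds concern the cost of the resulting errors.

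Several techniques are borrowed. Lemma~\ref{lem:entropy} combines the comparison of certainty equivalents in \citet{Pratt} with an entropy duality that is standard in finance \citep[see, e.g.,][]{Frittelli}, and Proposition~\ref{prop:entropy} is a short application of these ideas. The $m^{-3/2}$ error for randomized integration of Lipschitz functions, and the use of random signs to prove it optimal, go back to \citet{Bakhvalov}; see also \citet{Haber} on stratified sampling. Theorem~\ref{thm:lower} places all the sign patterns in one utility function and allows groups with arbitrarily many states. Bounding all groups at once by prices on states is the usual dual method in persuasion \citep{DM,KCW}.

\section{Conclusion}\label{sec:conclusion}

With linear costs of pay and absolute risk aversion at least $\rho$, the largest value of opacity is $\Ent_f(\tau)/\rho$. For fixed cost dispersion, the worst-case loss from a cap of $m$ pay levels has order $m^{-5/2}\bar\tau/\rho$. The exponent becomes $3$ when risk aversion is confined to $[\rho,R\rho]$ for a fixed $R\ge2$, and $2$ when identical agents must be grouped together.

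The constants in Theorems~\ref{thm:lower} and~\ref{thm:upper} are far apart, and we do not know the best constant even for $m=2$. It also remains open which rates hold under a bound on relative risk aversion, which would cover the square-root utility in the ride-hailing application of Haupt and Hitzig.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By Assumption~\ref{ass:risk}, $\log u'$ is a continuous decreasing bijection of $\R$. Its inverse $\xi$ is Lipschitz, with $1/R\le-\xi'\le1$ almost everywhere.

(a) Integrate $(u\circ\xi)'(\theta)=e^\theta\xi'(\theta)$ from $\log u'(y)$ to $\log u'(x)$.

(b) Letting $y\to\infty$ in (a) gives $D\le u'$, and $D>0$ because $u$ is strictly increasing. For the last claim, integrate $u'(y+h)\le e^{-h}u'(y)$ over $y\ge x$.

(c) Write $u(x)=\varphi(-e^{-x})$. Then $\varphi'(-e^{-x})=e^xu'(x)$ is positive and nonincreasing in $x$, so $\varphi$ is increasing and concave. Jensen's inequality gives $\E u(x)\le u(-\log\E e^{-x})$.

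(d) The ratio $u'(x+v)/u'(x)$ is at most $e^{-v}$ for $v\ge0$ and at least $e^{-v}$ for $v\le0$. Integrating from $0$ to $h$ gives the first inequality. For $h\ge0$ we have $\psi(-h)-\psi(h)=2(\sinh h-h)\ge0$, which gives the second. For the third, note that on $(0,\infty)$ the ratio $\psi(h)/h$ increases, the ratio $\psi(h)/h^2=\int_0^1(1-v)e^{-hv}\,dv$ decreases, and both equal $1/e$ at $h=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
For the upper bound, keep the groups unchanged. Divide each group into at most $m$ classes, within each of which $\log\tau$ has range at most $\delta$. At each output, pay each class the certainty equivalent of the distribution of its payments. The utilities $w_{kq}$ do not change, and the contract has $m$ pay levels. Summing Lemma~\ref{lem:entropy} over the classes gives the bound.

For the lower bound, one action and one output suffice. Let $u(x)=1-e^{-x}$ and $b=c=0$, so that (IR) requires $\E e^{-x}\le1$ in each group. Put $N=4m$ and $d=L/(2N)=\delta/8$. The states are $0,1,\dots,N$, with
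\[
\tau_0=1,\qquad\tau_s=e^{L/2+sd}\quad(s\ge1).
\]
Choose $f$ so that the share $f_s\tau_s/\bar\tau$ is $3/4$ for $s=0$ and $1/(4N)$ for each $s\ge1$. By Jensen's inequality,
\[
\frac1{\bar\tau}=\sum_s\frac{f_s\tau_s}{\bar\tau}\,e^{-\log\tau_s}\ge e^{-L/4}.
\]

The fully coarse contract paying $x_s=\log(\bar\tau/\tau_s)$ satisfies (IR). For any payment $x$,
\[
\tau_s(x-x_s)=\tau_s\psi(x-x_s)+\tau_s-\bar\tau e^{-x}.
\]
Average this over the whole population and use (IR). Any described contract then costs at least $\E[\tau_s\psi(x-x_s)]\ge0$ more than the fully coarse one. So the latter is optimal, and $\overline V^{\ort}=\overline V$. If we split $f$ into pairs with mean cost $\bar\tau$, the payments $x_s$ satisfy (IR) in each pair, because $e^{-x_s}=\tau_s/\bar\tau$. Hence $V_2=\overline V$ as well.

Now take a contract with $m$ pay levels that keeps each state in one group. Consider first a group that does not contain state $0$, and let $p$ be its composition. Then $t_p\ge e^{L/2}\ge e^{L/4}\bar\tau$. Put $z=e^{-(x-x_s)}$. Constraint (IR) gives
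\[
\E_p[\tau_sz]/t_p=\bar\tau\,\E_p[e^{-x}]/t_p\le e^{-L/4}.
\]
We have $\psi(x-x_s)=z-1-\log z$, which is convex in $z$ and decreasing on $(0,1]$. Jensen's inequality therefore gives
\[
\E_p[\tau_s\psi(x-x_s)]\ge t_p\psi(L/4)\ge t_p\psi(d/2).
\]

Consider next the group that contains state $0$. The payments $x_1,\dots,x_N$ are spaced $d$ apart, so each of its pay levels is at distance less than $d/2$ from at most one of them. With at most $m$ exceptions, the states $s\ge1$ in this group therefore have $\psi(x-x_s)\ge\psi(d/2)$ at every pay level $x$.

The two estimates together cover at least $3m$ of the states $1,\dots,N$. By Lemma~\ref{lem:basic}(d), the loss is at least
\[
3m\cdot\frac{\bar\tau}{4N}\,\psi(d/2)=\frac{3\bar\tau}{16}\,\psi(\delta/16)\ge\frac{3\bar\tau}{4096\,e}\min\{\delta,\delta^2\}\ge2^{-12}\,\bar\tau\min\{\delta,\delta^2\}.\qedhere
\]
\end{proof}

\end{document}
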